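# A Short Proof of Input-to-State Stability for Tracking MPC with Avoidance Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the theorem of Santos, Ferramosca and Raffo that linear set-point tracking MPC is input-to-state stable with respect to a bounded avoidance cost. A minimizer of the penalized problem nearly minimizes the convex obstacle-free problem, and comparing it with two convex combinations reduces the theorem to one scalar inequality. The argument allows a semidefinite, observable state weight and a convex offset cost with a unique optimal steady state. The target is fixed, and the error is measured from any steady state whose offset cost is optimal up to the avoidance bound. The terminal set is taken to be non-degenerate, as the maximal invariant set for tracking is. For the remaining polyhedral terminal sets, the estimate is shown to hold exactly when the obstacle-free loop has no spurious equilibrium.

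## 1. Introduction

Model predictive control (MPC) for tracking treats an artificial steady state as a decision variable and penalizes its offset from the target. The constraints then do not involve the target, so a change of set-point cannot destroy feasibility (Limon et al., 2008; Ferramosca et al., 2009). A survey is given in Krupa et al. (2024).

In Santos et al. (2024a), a non-convex penalty has been added to this controller to keep the output away from regions discovered online. Their main result, Theorem 2, asserts input-to-state stability (ISS) with respect to a bound on the penalty. The proof follows Alessandretti et al. (2017) in viewing the extra cost as a disturbance. It uses seven lemmas, continuity of the optimal artificial state, and the ISS-Lyapunov theory of Jiang and Wang (2001). It also bounds the stage cost from below by a positive definite function of the tracking error. That step is immediate for a positive definite state weight, but the hypotheses allow a singular one. A nonlinear counterpart of the theorem appears in Santos et al. (2024b).

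For the obstacle-free controller, the basic device is to move the artificial steady state slightly towards the optimal one (Limon et al., 2008, 2018). Quantitative versions for positive definite stage costs have been given in J. Köhler et al. (2020), Soloperto et al. (2023), and M. Köhler et al. (2023).

The closest work on semidefinite stage costs is Berberich et al. (2020), which treats the obstacle-free loop with a strongly convex offset cost. Its proof follows the loop for as many steps as there are states and distinguishes three cases. One case uses the midpoint of the optimal and the shifted solutions. A storage function is then added to the cost, as in Grimm et al. (2005).

The present proof borrows the displaced steady state, the midpoint and the storage function. As in suboptimal MPC (Allan et al., 2017), its Lyapunov function depends on the whole prediction. The simplification comes from applying the midpoint and the storage function to the *vector of predicted errors*. On that vector the tracking cost is positive definite even for a singular state weight, and the usual shift is a Schur matrix. This gives a one-step decrease inequality, which can be summed directly.

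This work makes two contributions: i) a self-contained proof of the ISS theorem for non-degenerate terminal sets, using no regularity of optimizers, no nominal stability theorem and no ISS-Lyapunov theorem; and ii) a necessary and sufficient condition for the theorem to hold with any other admissible polyhedral terminal set.

Section 2 sets up the problem, and Section 3 states and proves the theorem. Section 4 collects consequences of the proof, Section 5 gives two examples, and Section 6 concludes.

### Notation and definitions

The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x'Px$. A matrix is Schur if its powers tend to zero. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A concave $\alpha\in\mathcal K_\infty$ is subadditive, that is, $\alpha(r+t)\le\alpha(r)+\alpha(t)$. Numbered statements of Santos et al. (2024a) refer to the arXiv version.

## 2. Problem Description

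The plant and its constraints are
$$
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\qquad (x(k),u(k))\in Z, \tag{1}
$$
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$.

**Assumption 1.** $Z$ is a convex polytope and $0\in\operatorname{int}Z$.

Let $Z_s=\{(x,u)\in Z: x=Ax+Bu\}$ and fix $\lambda\in(0,1)$. The admissible steady pairs are the points $a=(x_a,u_a)\in\lambda Z_s$, with outputs $y_a=Cx_a+Du_a$. The target $y_t$ is fixed and need not be reachable.

**Assumption 2.** The offset cost $V_{of}(\cdot,y_t)$ is continuous and convex, with a unique minimizer over the admissible steady outputs. The map $a\mapsto y_a$ is injective on $\lambda Z_s$.

Injectivity is all that is needed of the invertible output map postulated in Santos et al. (2024a, Section 2). Write $a_*=(x_*,u_*)$ for the optimal steady pair, and set
$$
V(a)=V_{of}(y_a,y_t)-V_{of}(y_{a_*},y_t).
$$
On $\lambda Z_s$, this function is convex, nonnegative, and zero only at $a_*$.

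The regions to be avoided enter the controller through a penalty bounded by a number $S$.

**Problem.** Bound the closed-loop error by a decaying function of the initial error plus a function of $S$ that vanishes at zero. Both functions must be chosen independently of $S$ and of the regions.

Without this independence, boundedness of $Z$ would make the problem trivial for $S>0$.

## 3. Control Design

The controller is that of Santos et al. (2024a), with any horizon $N\ge1$.

**Assumption 3.** The weights satisfy $R>0$ and $Q\ge0$, with $(Q^{1/2},A)$ observable. The matrix $A_K=A+BK$ is Schur, and $P>0$ satisfies $P=A_K'PA_K+Q+K'RK$.

**Assumption 4.** The terminal set $\Omega\subset\mathbb R^n\times\lambda Z_s$ is a nonempty closed convex polyhedron. If $(x,a)\in\Omega$ and $u=u_a+K(x-x_a)$, then $(x,u)\in Z$ and $(Ax+Bu,a)\in\Omega$.

A *plan* is a tuple $z=(x,u_0,\dots,u_{N-1},a)$, with predicted states $\xi_0=x$ and $\xi_{j+1}=A\xi_j+Bu_j$. It is *feasible* if
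$$
(\xi_j,u_j)\in Z\quad(0\le j<N),\qquad(\xi_N,a)\in\Omega .
$$
The feasible plans form a convex polytope $\mathcal F$, whose projection onto $x$ is the feasible region $X_N$.

The errors $e_j=\xi_j-x_a$ and $v_j=u_j-u_a$ obey $e_{j+1}=Ae_j+Bv_j$. They are therefore determined by the *error vector* $w=(e_0,v_0,\dots,v_{N-1})$, which depends linearly on $z$. A plan with $w=0$ is called *stationary*. The tracking cost and the obstacle-free cost are
$$
T(w)=\sum_{j=0}^{N-1}\big(\|e_j\|_Q^2+\|v_j\|_R^2\big)+\|e_N\|_P^2,\qquad J(z)=T(w)+V(a).
$$

**Assumption 5.** At each time $k$, the avoidance cost is a continuous function $V_{av,k}:\mathcal F\to[0,S]$.

This covers the bounded penalties on predicted and artificial outputs used in Santos et al. (2024a), and it lets the regions change at every step. At time $k$, the controller selects any
$$
z_k\in\arg\min\{J(z)+V_{av,k}(z):\ z\in\mathcal F\text{ starts at }x(k)\} \tag{2}
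$$
and applies its first input. The error vector and steady pair of $z_k$ are denoted by $w_k$ and $a_k$.

**Assumption 6** (Non-degeneracy)**.** There is $\delta>0$ such that $(x,a)\in\Omega$ whenever $a\in\lambda Z_s$ and $\|x-x_a\|_P\le\delta$.

The maximal admissible invariant set for tracking has this property. Indeed, the pairs just described form an invariant set by Assumption 3. They are admissible once $\delta$ is so small that $\|e\|_P\le\delta$ implies $(e,Ke)\in(1-\lambda)Z$.

Assumption 6 is standard; see M. Köhler et al. (2023, condition (5d)). Santos et al. (2024a) do not list it, but the proof of their Lemma 1 relies on such a property when it takes the terminal law to be feasible between nearby steady states. Section 5.1 shows that it cannot simply be deleted, and Property 1 settles every case in which it fails.

**Theorem 1** (ISS with respect to the avoidance cost)**.** *Let Assumptions 1 to 6 hold and fix $y_t$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, independent of $S$ and of the avoidance costs, with the following property. For every $x(0)\in X_N$, the closed loop (1), (2) is defined for all times and satisfies the constraints. Moreover, for every $s=(x_s,u_s)\in\lambda Z_s$ with $V(s)\le S$,*
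$$
\|x(k)-x_s\|\le\beta(\|x(0)-x_s\|,k)+\gamma(S),\qquad k\ge1. \tag{3}
$$

In Santos et al. (2024a), the steady state $x_s$ is specified in Lemma 1 as the minimizer of the offset cost plus the avoidance cost. Comparison with $a_*$ shows that every such minimizer has $V(s)\le S$, so all of them are covered, as is $a_*$ itself. An unrestricted $x_s$ cannot be meant, because for $S=0$ inequality (3) forces $x(k)\to x_s$.

Apart from the existence of minimizers, the proof uses the avoidance cost only through the following consequence of $0\le V_{av,k}\le S$:
$$
J(z_k)\le J(z)+S\qquad\text{for every }z\in\mathcal F\text{ starting at }x(k). \tag{4}
$$
Four elementary lemmas are needed, and their proofs are in the Appendix. Only Lemma 3 uses Assumption 6. No constant below depends on $S$, on the avoidance costs, or on the trajectory.

**Lemma 1** (Shifted plan)**.** *The quadratic form $T$ is positive definite. There is a Schur matrix $M$ with $T(Mw)\le T(w)$ such that every $z\in\mathcal F$ has a shift $z^+\in\mathcal F$, which starts at $\xi_1$, has the same steady pair, and has error vector $Mw$.*

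**Lemma 2** (Dissipation)**.** *There are a norm $|\cdot|$ and $\rho\in(0,1)$ such that*
$$
L(z)=J(z)+\rho|w|^2,\qquad E(z)=(1-\rho)|w|^2
$$
*satisfy $L\le2J$ on $\mathcal F$ and, with $L_k=L(z_k)$ and $E_k=E(z_k)$,*
$$
L_{k+1}+E_{k+1}\le L_k+2S. \tag{5}
$$

**Lemma 3** (Comparison with a steady pair)**.** *There is $c_0>0$ such that, for all $k$ and all $b\in\lambda Z_s$,*
$$
J(z_k)\le V(b)+c_0\|x(k)-x_b\|^2+S .
$$

**Lemma 4** (Comparison on a compact set)**.** *Let $f,g\ge0$ be continuous on a compact set, with $f=0$ wherever $g=0$. Then $f\le\alpha\circ g$ for some concave $\alpha\in\mathcal K_\infty$.*

**Proof (Theorem 1).** When problem (2) is feasible, it has a minimizer by compactness, and the shift of that minimizer is feasible at the next time. Hence the closed loop exists and satisfies the constraints.

*Step 1: a scalar inequality.* For $\theta\in[0,1]$, let $b=(1-\theta)a_k+\theta a_*$. Then
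$$
V(b)\le(1-\theta)V(a_k)\le(1-\theta)L_k,\qquad \|x(k)-x_b\|\le\|x(k)-x_{a_k}\|+\theta\operatorname{diam}Z .
$$
The vector $x(k)-x_{a_k}$ is a block of $w_k$. Thus its squared norm, like $L_k-J(z_k)$, is at most a constant times $E_k$. Lemma 3 now gives a constant $c$, independent of $\theta$, with
$$
\theta L_k\le c\,(E_k+\theta^2)+S. \tag{6}
$$
Enlarge $c$ so that $c\ge1$ and $c\ge\max_{\mathcal F}L$, and put $\eta=1/(4c^2)$. The choice $\theta=L_k/(2c)$ yields $\eta L_k^2\le E_k+S$. With (5), this gives
$$
L_k+\eta L_k^2\le L_{k-1}+3S,\qquad k\ge1. \tag{7}
$$

*Step 2: summation.* We claim that
$$
\eta L_k^2\le L_0/k+3S,\qquad k\ge1. \tag{8}
$$
We may suppose $\eta L_k^2>3S$. Then, by (7), $L_j\ge L_k$ implies $L_{j-1}\ge L_j$. Backward induction gives $L_j\ge L_k$ for all $j\le k$. Summing (7) over the times $1,\dots,k$ gives $k\eta L_k^2\le L_0+3kS$, which is (8).

*Step 3: return to the state.* Put $r=\|x(0)-x_s\|$. Lemma 3 with $b=s$ gives $L_0\le2J(z_0)\le2c_0r^2+4S$. Hence $\eta L_k^2\le2c_0r^2/k+7S$.

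If $L(z)=0$, then $w=0$ and $a=a_*$, so $x=x_*$. Lemma 4 therefore provides a concave $\alpha\in\mathcal K_\infty$ with $\|x-x_*\|\le\alpha(\eta L(z)^2)$ on $\mathcal F$. Apply this to $z_k$ and to the stationary plan at $s$, which is feasible by Assumption 6 and has $L=V(s)\le S$. The triangle inequality and subadditivity give
$$
\|x(k)-x_s\|\le\alpha(2c_0r^2/k)+\alpha(7S)+\alpha(\eta S^2).
$$
This proves (3) with $\beta(r,k)=\alpha\big(4c_0r^2/(k+1)\big)$ and $\gamma(S)=\alpha(7S)+\alpha(\eta S^2)$. ∎

**Remark 1** (Terminal equality constraint)**.** Theorem 1 also holds for the constraint $\xi_N=x_a$, with Assumption 6 replaced by $\operatorname{rank}[A^{N-1}B\ \cdots\ B]=n$. The set $\Omega=\{(x_a,a):a\in\lambda Z_s\}$ satisfies Assumption 4, and all stationary plans with $a\in\lambda Z_s$ are feasible. The terminal cost vanishes on $\mathcal F$, so it may be omitted.

Only the candidate in the proof of Lemma 3 changes. By the rank condition, input errors depending linearly on $e_0$ achieve $e_N=0$. Their tracking cost is at most a constant times $\|e_0\|^2$. They are feasible for small $e_0$, uniformly in the steady pair, because $\lambda Z+(1-\lambda)Z=Z$.

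## 4. Controller Properties

The following consequences of the argument are not needed for Theorem 1.

**Property 1** (Arbitrary terminal sets)**.** *Let only Assumptions 1 to 5 hold. Call a feasible stationary plan an equilibrium if it minimizes $J$ among the feasible plans with the same initial state. The conclusion of Theorem 1 holds if and only if every equilibrium starts at $x_*$.*

*Proof.* An equilibrium gives a constant closed-loop solution with $S=0$. By (3) with $s=a_*$, it must start at $x_*$.

For the converse, let $W(x)$ be the minimum of $J$ over the feasible plans starting at $x$. This function is convex, and it is lower semicontinuous by compactness of $\mathcal F$. A finite convex function on a polytope is upper semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $G(z)=J(z)-W(x)\ge0$ is continuous on $\mathcal F$, and (4) reads $G(z_k)\le S$.

Let $J^\circ=\min_{\mathcal F}J$ and $\tilde L=L-J^\circ$. The iterated shifts of a feasible plan converge to the stationary plan with the same steady pair, which is therefore feasible. It follows that every feasible plan with $J=J^\circ$ is stationary. Such a plan is an equilibrium, so $W(x_*)=J^\circ$. Consequently, on $\mathcal F$,
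$$
\tilde L=0\ \Rightarrow\ E+G=0\ \Rightarrow\ \|x-x_*\|+G=0\ \Rightarrow\ \tilde L=0 .
$$
Apply Lemma 4 three times on $\mathcal F$ and once on $\lambda Z_s$, and add the resulting functions. This gives one concave $\alpha\in\mathcal K_\infty$ with
$$
\tilde L\le\alpha(E+G),\quad \tilde L\le\alpha(\|x-x_*\|+G),\quad\|x-x_*\|\le\alpha(\tilde L),\quad\|x_s-x_*\|\le\alpha(V(s)).
$$
The first bound and (5) give $\tilde L_k+\alpha^{-1}(\tilde L_k)\le\tilde L_{k-1}+3S$. Step 2 used only that $t\mapsto\eta t^2$ is increasing, so it now yields $\tilde L_k\le\alpha(\tilde L_0/k+3S)$. With $r=\|x(0)-x_s\|$, the other three bounds give
$$
\|x(k)-x_s\|\le(\alpha\circ\alpha)\Big(\frac{\alpha(r)}{k}+\alpha\big(\alpha(S)+S\big)+3S\Big)+\alpha(S).
$$
Subadditivity turns this into (3). ∎

**Property 2** (Quadratic offset cost)**.** *In Theorem 1, let $V_{of}=\|y_a-y_t\|_\kappa^2$ with $\kappa>0$. Then one can take $\beta(r,k)=c_2\mu^kr$ and $\gamma(S)=c_2\sqrt S$, for some $c_2>0$ and $\mu\in(0,1)$.*

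*Proof.* Optimality of $a_*$ gives $V(a)\ge\|y_a-y_{a_*}\|_\kappa^2$. Since $a\mapsto y_a$ is linear and injective, $\|x_a-x_*\|^2\le c_1V(a)$ for some $c_1$. In Step 1, $\operatorname{diam}Z$ can thus be replaced by $\sqrt{c_1L_k}$, and (6) becomes $\theta L_k\le c(E_k+\theta^2L_k)+S$ for some $c\ge1$.

Taking $\theta=1/(2c)$ and $\eta=1/(4c^2)$, and using (5), gives $(1+\eta)L_k\le L_{k-1}+3S$. Hence $L_k\le(1+\eta)^{-k}L_0+3S/\eta$. Finally, $\|x-x_*\|^2$ is at most a constant times $L$ on $\mathcal F$, and the claim follows as in Step 3. ∎

**Property 3** (Inexact solutions and vanishing penalties)**.** In the setting of Theorem 1, suppose the solver returns a feasible plan within $\varepsilon$ of the global minimum in (2). Then (4), and hence (3), holds with $S+\varepsilon$ in place of $S$. With exact solutions and $\max_{\mathcal F}V_{av,k}\to0$, applying the theorem from later and later initial times gives $x(k)\to x_*$.

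## 5. Examples

The first example shows that the terminal set needs some condition. The second shows that the gain in Property 2 has the best possible order. Both use $Q=I$, $R=1$, $y_t=0$ and $V_{of}=(y_a-y_t)^2$.

### 5.1. Double integrator with a degenerate terminal set

Let $x=(p,q)$, with $p^+=p+q$, $q^+=q+u$ and $y=p$. Take $Z=[-1,1]^3$, $N=1$, $S=0$, any stabilizing $K$, and $\Omega=\{(x_a,a):a\in\lambda Z_s\}$. Assumptions 1 to 5 hold.

From $x(0)=(p,0)$ with $|p|\le\lambda$, the successor $(p,u)$ must be a steady state, so $u=0$. All these initial states remain fixed, and (3) cannot hold with a common $x_s$.

### 5.2. Integrator with an obstructed target

Let $x^+=x+u$, $y=x$ and $Z=[-1,1]^2$, with terminal ingredients satisfying Assumptions 3, 4 and 6. For $0<h\le\lambda$, penalize the interval $(-h,h)$ by
$$
V_{av}=F(y_a)+\sum_{j=0}^NF(\xi_j),\qquad F(y)=\max\{0,h^2-y^2\},
$$
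so that $S=(N+2)h^2$.

Every plan costs at least $y_a^2+F(y_a)\ge h^2$, and the stationary plan at $h$ costs exactly $h^2$. Thus $x(k)\equiv h$ is a closed-loop solution, while $x_*=0$. Any gain in (3) must therefore satisfy $\gamma(S)\ge\sqrt{S/(N+2)}$ for small $S$.

## 6. Conclusions

For non-degenerate terminal sets, the ISS theorem of Santos, Ferramosca and Raffo was derived from near-optimality for the convex obstacle-free problem. A midpoint comparison controls the predicted errors, and a move of the artificial steady state controls the offset. Together they give the scalar inequality (7), from which the estimate follows by summation. For the other admissible polyhedral terminal sets, an obstacle-free equilibrium away from $x_*$ was shown to be the only obstruction. Like the original theorem, these results concern stability and do not assert that a finite penalty excludes collisions.

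## Appendix. Proof of Lemmas 1 to 4

**Proof (Lemma 1).** Suppose $T(w)=0$. Then all $v_j$ vanish, $Q^{1/2}A^je_0=0$ for $j<N$, and $A^Ne_0=0$. Thus $Q^{1/2}A^je_0=0$ for every $j\ge0$, and observability gives $e_0=0$.

To obtain $z^+$, start at $\xi_1$, drop $u_0$, append $u_a+Ke_N$, and keep $a$. This plan is feasible by Assumption 4. Its error vector is
$$
Mw=(e_1,v_1,\dots,v_{N-1},Ke_N),
$$
which is linear in $w$. The equation for $P$ gives $T(Mw)=T(w)-\|e_0\|_Q^2-\|v_0\|_R^2$.

Continue the error sequence by $v_j=Ke_j$ for $j\ge N$. Then $M^jw=(e_j,v_j,\dots,v_{j+N-1})$, which tends to zero because $A_K$ is Schur. ∎

**Proof (Lemma 2).** Choose $\rho<1$ larger than the spectral radius of $M$. The norm $|w|=\epsilon\sum_{j\ge0}\rho^{-j}\|M^jw\|$ satisfies $|Mw|\le\rho|w|$. Since $T$ is positive definite, $\epsilon>0$ can be chosen so that $|w|^2\le\frac12(1-\rho)T(w)$. In particular, $L\le2J$.

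Let $d=w_{k+1}-Mw_k$. The midpoint of $z_{k+1}$ and $z_k^+$ is feasible and starts at $x(k+1)$. By (4), the parallelogram law for $T$, and convexity of $V$,
$$
J(z_{k+1})\le\tfrac12J(z_{k+1})+\tfrac12J(z_k^+)-\tfrac14T(d)+S .
$$
Since $J(z_k^+)\le J(z_k)$, it follows that
$$
J(z_{k+1})\le J(z_k)-\tfrac12T(d)+2S .
$$
On the other hand, convexity of the square gives
$$
|w_{k+1}|^2\le(\rho|w_k|+|d|)^2\le\rho|w_k|^2+\frac{|d|^2}{1-\rho}\le\rho|w_k|^2+\tfrac12T(d).
$$
Adding the last two inequalities gives (5). ∎

**Proof (Lemma 3).** Put $e=x(k)-x_b$. If $\|e\|_P\le\delta$, the law $u=u_b+K(x-x_b)$ generates a feasible plan from $x(k)$, by Assumptions 4 and 6. Its tracking cost telescopes to $\|e\|_P^2$, so (4) gives $J(z_k)\le V(b)+\|e\|_P^2+S$. Otherwise, $J(z_k)\le\delta^{-2}(\max_{\mathcal F}J)\|e\|_P^2$. Since $V(b)\ge0$, the constant $c_0=\|P\|\max\{1,\delta^{-2}\max_{\mathcal F}J\}$ serves in both cases. ∎

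**Proof (Lemma 4).** For $\epsilon>0$, the ratio $f/g$ is bounded on the compact set $\{f\ge\epsilon\}$, say by $c_\epsilon\ge0$. Hence $f\le\epsilon+c_\epsilon g$ everywhere, and $f\le\alpha\circ g$ for
$$
\alpha(t)=t+\inf_{\epsilon>0}(\epsilon+c_\epsilon t).
$$
This function is concave, strictly increasing and unbounded. It is continuous for $t>0$ by concavity, and it tends to $\alpha(0)=0$ as $t\downarrow0$. ∎
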